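# The Exact Tradeoff between Geometric and Information Compression in Dropout Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A representation can be compressed geometrically, by clustering around its class means, or information-theoretically, by having low mutual information (MI) with the input. Recent experiments with Gaussian dropout found no stable relation between the two. We ask how much information a ReLU network can pass through a dropout layer at a prescribed degree of neural collapse. Without a geometric constraint, we show that the supremum of the MI over all weights has leading term $kL\log(m/k)$, where $L$ is the depth, $m$ the width, and $k$ the smaller of the input dimension $n$ and the representation dimension $d$. We then determine all pairs of collapse statistic and information rate that wide networks can achieve. Geometry limits the rate only through sparsity. For deterministic labels, $c$ classes and $n\ge d\ge c-1$, the largest rate at optimal collapse is exactly $d$ minus the length of a Huffman code for the label. When dropout follows a ReLU, we obtain the entire boundary as a water-filling curve. The main tool is a bound on the number of joint orders of magnitude of several polynomials on the Boolean cube.

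## 1 Introduction

Many explanations of generalization in deep neural networks (DNNs) appeal to compression of the latent representation $Z$ of the input $X$. In the geometric version, inputs with the same label $Y$ are mapped close together, as in neural collapse [17]. In the information-theoretic version, the superfluous information $I(X;Z|Y)$ is small.

Under additive noise of fixed variance, small within-class variance forces small superfluous information [21]. Adilova, Petzka, Fischer and Geiger [3] studied Gaussian dropout, where the noise is multiplicative. Extending [2], they proved that the MI of each fixed network with analytic activations is finite. They then measured it against the neural collapse statistic NC and found a correlation whose sign depends on the training setup. This suggests a question that does not involve training: *which values of MI and NC can a dropout network have at the same time?*

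A toy example shows why the answer differs from the additive case. Encode a label $Y=\pm1$ as $(Y,\eta2^{-T})$, where $\eta$ is tiny and the nonnegative integer $T$ depends on the input. The second coordinate is geometrically negligible. But dropout perturbs it only in proportion to its size, so almost all the entropy of $T$ survives. To answer the question, we must therefore find how many coordinates a geometry leaves free, and how many orders of magnitude a network can produce in them. Our contributions are:

1. We give nonasymptotic upper and lower bounds, with the same leading term, for the largest MI of a ReLU architecture with a Gaussian dropout layer (Theorem 1).
2. We determine the achievable region of NC and information rate, for every bounded input density on a cube and every label distribution (Theorem 2).
3. For deterministic labels, we show that optimal collapse costs exactly the Huffman length of the label (Theorem 3), and we compute the whole boundary for nonnegative representations (Theorem 4).

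## 2 Related Work

Goldfeld et al. [11] linked decreasing MI to clustering in networks with additive noise. For such networks, Sakamoto and Sato [21] bound $I(X;Z|Y)$ by the within-class variance divided by twice the noise variance. Abrahao [1] relates within-category dispersion to the information in a language model's readout. Our results show that under dropout the within-class variance can tend to zero while nearly all of the possible information remains.

**Geometry of the Representation Space.** We use the statistic of Galanti et al. [10], normalized as in [3]. The regular simplex is the familiar collapsed configuration [17], but under dropout its orientation relative to the coordinate axes also matters. Cheon and Shader [7] found the sparsest orthogonal matrices with a full column and related them to Haar wavelets. For equiprobable classes and $d=c-1$, this is the sparsity problem inside Theorem 3, and our extremal simplex is their Haar-type construction.

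**Mutual Information under Dropout.** The closest results are the finiteness theorems of [2,3], which concern fixed weights. Foggo and Yu [9] maximize MI over norm-bounded weights under additive noise. There, depth matters only through the narrowest layer, and dropout is left for future work. The idea that multiplicative noise transmits logarithmic magnitudes is known from fading channels [15] and from the log-uniform priors of variational and information dropout [4,13]. Lemma 1 is an elementary form of it.

**Counting Arguments.** Counting activation regions [16,19] gives an exponent proportional to $n$, which cannot detect how many output coordinates are free. We count orders of magnitude instead. For one linear form, the relevant bound is Goemans' lemma on geometrically decreasing subset sums (see [18]). Proposition 1 extends it to several polynomials jointly. Its proof combines a rank argument in the spirit of Rónyai, Babai and Ganapathy [20] with pigeonholing as in Siegel's lemma. Our lower bound adapts digit extraction [5].

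## 3 Methodology

The input $X\in[0,1]^n$ has a density bounded by $K$. Any compact support reduces to the cube by an affine map. The label $Y$ takes $c\ge2$ values with probabilities $0<p_1\le\dots\le p_c$. An *encoder* is a measurable map $f:[0,1]^n\to\mathbb R^d$ with $\mathbb E\|f(X)\|^2<\infty$. Its representation is

$$Z=f(X)\circ D,\qquad D\sim\mathcal N(\mathbf 1,\sigma^2I),$$

where $\sigma>0$, the product is element-wise, and $D$ is independent of $(X,Y)$. Logarithms are natural unless marked. The Markov chain $Y\to X\to Z$ gives $0\le I(X;Z)-I(X;Z|Y)\le\log c$.

Let $\mathcal F_{m,L}$ be the ReLU networks with $L$ hidden layers of width at most $m$, arbitrary real weights and biases, and $d$ outputs. In the **signed** case the output layer is affine. In the **rectified** case it is followed by a ReLU, and all encoders are required to be nonnegative. Theorems 1 and 2 hold in both cases. We write $C$ for absolute constants and $C_\sigma$ for constants depending only on $\sigma$.

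### 3.1 Bounding the MI over All Weights

Put $\Delta=\log\big(2+\log K+ndL\log(m+1)\big)$.

**Theorem 1 (Information Capacity of a Dropout Network).** *Let $k=\min(n,d)$, $m\ge3k$ and $L\ge1$. Then*

$$kL\log\frac{m}{6k}-\log K-C_\sigma d\;\le\;\sup_{f\in\mathcal F_{m,L}}I(X;Z)\;\le\;kL\log\frac{em}{k}+Cd\Delta+C_\sigma d .$$

*Proof sketch.* Up to $C_\sigma d$, the MI is the entropy of the binary exponents of the outputs. Up to a further small error, these are the exponents of $d$ polynomials in the activation pattern. We bound the number of their joint values, allowing arbitrary cancellation among the weights. For the lower bound, each layer copies one digit of each of $k$ inputs into an exponent. Appendix A contains the full proof.

*Remark.* For $d\le n$ and fixed $K,\sigma$, the capacity per output neuron is $L\log(m/d)+O(L+\log(n\log m))$. No weight-free bound holds for general analytic activations. By Lemma 1, the single neuron $1/(1+e^{wx_1})$ with uniform input has MI at least $\log w-O(1)$ as $w\to\infty$.

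### 3.2 Measuring Geometric Compression under Dropout

Let $\mu_y=\mathbb E[f(X)|Y=y]$ and $Q_y=\mathbb E[\|f(X)\|^2|Y=y]$. Given $Y=y$, the representation has mean $\mu_y$ and total variance

$$V_y=(1+\sigma^2)Q_y-\|\mu_y\|^2\ge\sigma^2Q_y .$$

The population version of the statistic in [3] is

$$\mathrm{NC}(f)=\frac1{c(c-1)}\sum_{i<j}\frac{V_i+V_j}{\|\mu_i-\mu_j\|^2},$$

with $\mathrm{NC}(f)=\infty$ if two means coincide. Wherever it is finite, NC is continuous under $L^2$ convergence of $f(X)$. Let $\nu_0$ be its infimum over all encoders.

## 4 The Achievable Region

Fix the data distribution, $d$, $\sigma$, and any sequence of depths $L=L(m)\ge2$, which may be constant. Call $(\nu,r)\in\mathbb R^2$ **achievable** if there are $f_m\in\mathcal F_{m,L}$ whose representations $Z_m$ satisfy

$$\mathrm{NC}(f_m)\to\nu,\qquad \frac{I(X;Z_m|Y)}{L\log m}\to r\qquad(m\to\infty).$$

For an encoder $u$, and for $\nu\ge\nu_0$, define

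$$R(u)=\mathbb E\min\big(n,\ \#\{j:u_j(X)=0\}\big),\qquad \rho(\nu)=\lim_{\varepsilon\downarrow0}\ \sup\{R(u):\mathrm{NC}(u)\le\nu+\varepsilon\}.$$

The function $\rho$ involves neither networks nor information. It measures how sparse a representation with a given geometry can be.

**Theorem 2 (Geometry Limits Information Only through Sparsity).** *The pair $(\nu,r)$ is achievable if and only if $\nu\ge\nu_0$ and $0\le r\le\rho(\nu)$.*

*Proof sketch.* Values comparable to one of the class scales $\sqrt{Q_y}$ carry a bounded amount of information. All other values can be replaced by zero with an arbitrarily small increase in NC. Any $s$ coordinates carry a rate of at most $\min(n,s)$. Conversely, we approximate a sparse encoder while keeping its zeros exact, and add a tiny multiple of the digit network from Theorem 1. See Appendix B.

For the rest of this section, assume that $Y$ is a function of $X$ and that $n\ge d$.

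### 4.1 Signed Representations

Let $\mathrm{Huf}(Y)$ be the least expected length, in bits, of a binary prefix code for $Y$ [12].

**Theorem 3 (Collapse Costs the Huffman Length).** *In the signed case with $d\ge c-1$,*

$$\nu_0=\sigma^2\,\frac{c-1}{2c},\qquad \rho(\nu_0)=d-\mathrm{Huf}(Y).$$

*In contrast, every encoder with NC exactly equal to $\nu_0$ has $I(X;Z|Y)=0$.*

*Proof sketch.* Near the optimum, the class means have pairwise negative inner products. Any two therefore have opposite signs in some coordinate, so their support sizes satisfy Kraft's inequality. The Haar basis of a Huffman tree attains the resulting bound. See Appendix C.

### 4.2 Rectified Representations

**Theorem 4 (The Rectified Boundary Is a Water-Filling Curve).** *In the rectified case, $\nu_0=\sigma^2/2$, and for every $\nu\ge\nu_0$,*

$$\rho(\nu)=d-\sum_{i<c}p_iq_i,\qquad q_i=\min\Big\{1,\ \lambda\sqrt{\tfrac{c-i}{p_i}}\Big\},$$

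*where $\lambda>0$ is chosen so that*

$$\frac{1+\sigma^2}{c(c-1)}\sum_{i<c}\frac{c-i}{q_i}=\nu+\frac12 .\tag{1}$$

*Proof sketch.* A class that rarely has a nonzero representation has a large variance relative to its mean. This gives a convex program in the probabilities of being nonzero. Its optimum is approached by placing the classes at widely separated scales on one coordinate. See Appendix D.

### 4.3 Observations

Collapse removes little capacity. For $d=128$, the dimension used for CIFAR in the dropout experiments of [3], the unconstrained rate is $128$. With ten equiprobable classes, signed networks whose NC tends to its minimum still achieve the rate $124.6$. With one hundred classes they achieve $121.28$. Rectified networks lose only $1-p_c$, which is less than one coordinate.

The signed region contains the whole strip $[\nu_0,\infty)\times[0,d-\mathrm{Huf}(Y)]$. If $d>\mathrm{Huf}(Y)$, a finite family of sufficiently wide networks can thus have any prescribed ordering by NC together with any prescribed ordering by MI. Neither sign of the correlations reported in [3] is forced by the two measures themselves.

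## 5 Discussion and Conclusion

For wide ReLU networks with Gaussian dropout, the largest information rate at a given geometry is the expected number of coordinates that the geometry allows to vanish, capped by the input dimension. Exact collapse removes all superfluous information, but networks that approach it can keep almost all of their capacity when $d$ is large compared with $\log c$.

These results describe what an architecture can do, and we make no claim that training finds the extremal networks. Those networks use an enormous dynamic range. By Lemma 1, outputs restricted to $T$ exponent values have MI at most $d\log T+C_\sigma d$. Theorem 2 is a first-order limit at fixed $n$ and $d$, and beyond its endpoint the signed boundary is given only by the variational formula. Lemma 1 applies to every encoder, so it would be natural to test whether the MI of trained networks is concentrated in coordinates that NC does not see.

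## Appendix A. Proof of Theorem 1

Write $\mathrm{ex}(t)=\lfloor\log_2|t|\rfloor$ and $\mathrm{ex}(0)=-\infty$, applied coordinatewise to vectors. In differences of exponents we set $(-\infty)-(-\infty)=0$. An integer random variable $W$ satisfies

$$H(W)\le1+\log(1+2\,\mathbb E|W|).\tag{2}$$

Indeed, for $a=\mathbb E|W|\in(0,\infty)$, take the cross-entropy with the law proportional to $e^{-|w|/a}$. Its normalizing constant is $1+2/(e^{1/a}-1)\le1+2a$.

### A.1 Reducing MI to Exponents

**Lemma 1.** *For every encoder $f$, the vector $E=\mathrm{ex}(f(X))$ satisfies*
$$H(E)-C_\sigma d\le I(X;Z)\le H(E)+C_\sigma d.$$

*Proof.* Put $U=f(X)$. Since the channel acts independently on the coordinates,

$$I(X;Z)=I(U;Z)\le H(E)+\sum_jI(U_j;Z_j|E).$$

Fix a value of $E$. If $E_j=-\infty$, the $j$th term vanishes. Otherwise rescale so that $1\le|U_j|<2$. Then $Z_j$ has second moment at most $4(1+\sigma^2)$, and given $U_j$ it is Gaussian with variance at least $\sigma^2$. By the maximum entropy property of the Gaussian [8], the term is at most $\frac12\log(4(1+\sigma^2)/\sigma^2)$.

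For the lower bound, let $E'=\mathrm{ex}(Z)$. Almost surely, $E$ and $E'$ have the same infinite coordinates and $|E_j-E'_j|\le1+\big|\log_2|D_j|\big|$. The right side has finite mean, so (2) gives $H(E|E')\le C_\sigma d$. Hence $I(X;Z)\ge I(E;E')\ge H(E)-C_\sigma d$. ∎

### A.2 Counting Joint Orders of Magnitude

Consider variables $g\in\{0,1\}^{L\times m}$, arranged in $L$ layers. Let $\phi_k(g)$ be the vector of all squarefree monomials, including $1$, that have at most $k$ variables from each layer. It is a $0/1$ vector of length

$$P_k=\Big(\sum_{i\le k}\tbinom mi\Big)^L\le(m+1)^{kL}.$$

Let $\mathcal P_k$ be the real span of these monomials. As functions on the cube, $\mathcal P_1\cdot\mathcal P_{k-1}\subseteq\mathcal P_k$.

**Proposition 1.** *Let $k\ge1$, $a_1,\dots,a_k\in\mathcal P_1$, and $h_k=\lceil4k\log_2(12P_k)\rceil$. Then $(\mathrm{ex}\,a_1(g),\dots,\mathrm{ex}\,a_k(g))$ takes at most $2P_kh_k^k$ values.*

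*Proof.* Put $N=2P_k+1$, $B=(4N)^{4k-1}$ and $h=h_k$, so that $2^h\ge4NB$. Suppose there are more than $2P_kh^k$ values. Classify them by their residues modulo $h$, giving $-\infty$ the residue $0$. This yields a set $S^*$ of $N$ points with distinct exponent vectors such that, in each coordinate, any two finite exponents are equal or differ by at least $h$.

For $S\subseteq S^*$, let $\mathrm{rk}_j(S)$ be the rank of $\{\phi_j(g):g\in S\}$. Fix $1\le j\le k$, and split $S$ into the nonempty levels $S_i=\{g\in S:\mathrm{ex}\,a_j(g)=i\}$. We claim that

$$\mathrm{rk}_j(S)\ge\Big(1-\frac1{2k}\Big)\sum_i\mathrm{rk}_{j-1}(S_i).\tag{3}$$

We prove this by constructing many distinct integer combinations of the vectors $\phi_j(g)$.

*Choosing coefficients.* Let $t_i=\mathrm{rk}_{j-1}(S_i)$. Choose $T_i\subseteq S_i$ of size $t_i$ on which the vectors $\phi_{j-1}(g)$ are independent.

For finite $i$, form the matrix with columns $2^{-i}a_j(g)\phi_{j-1}(g)$, $g\in T_i$, and take a nonsingular $t_i\times t_i$ submatrix $A_i$. It is a nonsingular $0/1$ matrix whose columns have been multiplied by numbers of absolute value in $[1,2)$. Thus $|\det A_i|\ge1$, and its entries lie in $[-2,2]$.

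For integer vectors $z$ with $\|A_iz\|_\infty<1$, the sets $A_i\big(z+[-\frac12,\frac12)^{t_i}\big)$ are disjoint, have volume at least $1$, and lie in a cube of side $2+2t_i\le4N$. So there are at most $(4N)^{t_i}$ such $z$. Greedy selection gives a set $\mathcal C_i\subseteq\{0,\dots,B-1\}^{T_i}$ with

$$|\mathcal C_i|\ge\Big(\frac B{4N}\Big)^{t_i},\qquad\|A_i(b-b')\|_\infty\ge1\quad\text{for distinct }b,b'\in\mathcal C_i .$$

For $i=-\infty$, let $\mathcal C_i$ be all of $\{0,\dots,B-1\}^{T_i}$.

*Injectivity.* The map $b\mapsto\sum_gb_g\phi_j(g)$ is injective on $\prod_i\mathcal C_i$. Otherwise some nonzero difference $z=b-b'$ satisfies $\sum_gz_gq(g)=0$ for every $q\in\mathcal P_j$. In particular,

$$\sum_gz_ga_j(g)\phi_{j-1}(g)=0\qquad\text{and}\qquad\sum_gz_g\phi_{j-1}(g)=0 .$$

Let $i$ be the highest level on which $z$ is nonzero. If $i$ is finite, that level contributes a vector of sup-norm at least $2^i$ to the first sum. All lower levels together contribute at most $NB\,2^{i-h+1}\le2^{i-1}$, a contradiction. If $i=-\infty$, the second sum contradicts independence on $T_{-\infty}$.

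*Counting images.* The images are integer vectors with entries in $[0,NB)$. They lie in a subspace of dimension $\mathrm{rk}_j(S)$, whose elements are determined by some $\mathrm{rk}_j(S)$ coordinates. Therefore

$$(4N)^{(4k-2)\sum_it_i}\le\prod_i|\mathcal C_i|\le(NB)^{\mathrm{rk}_j(S)}\le(4N)^{4k\,\mathrm{rk}_j(S)},$$

which is (3).

Now apply (3) successively for $j=k,\dots,1$, starting from $S^*$. The final cells are $N$ singletons, each with $\mathrm{rk}_0=1$. Hence $P_k\ge\mathrm{rk}_k(S^*)\ge(1-\frac1{2k})^kN\ge N/2>P_k$, a contradiction. ∎

### A.3 Bounding the Exponents of a Network

**Lemma 2.** *Let $f\in\mathcal F_{m,L}$ and $E=\mathrm{ex}(f(X))$. For every random set $J\subseteq\{1,\dots,d\}$, possibly depending on $X$,*

$$H(E_J|J)\le\mathbb E\log P_{\min(n,|J|)}+Cd\Delta .$$

*Proof.* The exponents after a final ReLU are determined by those before it and $d$ sign bits. It therefore suffices to treat the signed case.

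Let $G\in\{0,1\}^{L\times m}$ indicate which hidden preactivations are positive at $X$. An arrangement of $m$ hyperplanes in $\mathbb R^n$ has at most $\sum_{i\le n}\binom mi$ open regions [6]. This also bounds the positivity patterns of $m$ affine functions, because lowering their constant terms slightly makes each realized pattern occur in an open region. Applying the bound layer by layer shows that $G$ takes at most $P_n$ values.

Replacing each ReLU by multiplication with its indicator gives

$$f_j(X)=\langle w_j(G),(X,1)\rangle,$$

where every entry of $w_j(\cdot)$ belongs to $\mathcal P_1$. We compare $f_j(X)$ with the value of the same affine piece at a fixed point.

If $\|w\|_1=1$, then $|\langle w,(x,1)\rangle|\le1$ on the cube, and

$$\mathrm{vol}\{x\in[0,1]^n:|\langle w,(x,1)\rangle|\le t\}\le6nt.\tag{4}$$

To see this, suppose first that the first $n$ entries of $w$ have $\ell_1$-norm at least $1/3$. Then one of them has size at least $1/(3n)$, and we integrate along that coordinate. Otherwise the affine function exceeds $1/3$ in absolute value on the whole cube, and (4) is trivial.

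Let $\Omega_j=\{w_j(G)\ne0\}$. A union bound over the realized patterns gives
$$\Pr\big(\Omega_j,\ |f_j(X)|\le t\|w_j(G)\|_1\big)\le6nKP_nt.$$
Integrating this tail bound,

$$\mathbb E\Big[1_{\Omega_j}\log\frac{\|w_j(G)\|_1}{|f_j(X)|}\Big]\le1+\log(6nKP_n).$$

Likewise, averaging (4) over a uniform point independent of $X$ yields a fixed $\xi\in[0,1]^n$ for which the polynomials $a_j(g)=\langle w_j(g),(\xi,1)\rangle\in\mathcal P_1$ satisfy

$$\sum_j\mathbb E\Big[1_{\Omega_j}\log\frac{\|w_j(G)\|_1}{|a_j(G)|}\Big]\le d\,(1+\log(6n)).$$

All these integrands are nonnegative. Put $\tilde E_j=\mathrm{ex}\,a_j(G)$. Almost surely, $E_j$ and $\tilde E_j$ are both finite on $\Omega_j$ and both $-\infty$ outside it. The two bounds give

$$\frac1d\sum_j\mathbb E|E_j-\tilde E_j|\le1+3\big(1+\log(6nKP_n)\big).$$

By (2) and concavity of the logarithm, $H(E-\tilde E)\le Cd\Delta$.

For a fixed value of $J$ of size $s$, the vector $\tilde E_J$ takes at most $P_n$ values, since it is a function of $G$. By Proposition 1, it also takes at most $2P_sh_d^d$ values. As $\log h_d\le C\Delta$, the claim follows from $H(E_J|J)\le H(\tilde E_J|J)+H(E-\tilde E)$. ∎

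### A.4 Writing Digits into an Exponent

**Lemma 3.** *For integers $M,L\ge1$ and any $\delta>0$, there is a ReLU network $v:[0,1]\to[0,1]$ with $L$ hidden layers of width $3M$ such that*

$$v(t)=2^{\lfloor M^Lt\rfloor-M^L+1}$$

*outside a set of Lebesgue measure at most $\delta$.*

*Proof.* Take $B\ge\max(2,L/\delta)$, and start from $t_0=t$ and $v_0=1$. In layer $\ell$, for $0\le i<M$, put

$$s_i=B(Mt_{\ell-1}-i),\qquad\beta_i=2^{(i-M+1)M^{L-\ell}},$$

and let $\beta_{-1}=0$. The layer consists of the neurons $(s_i)_+$, $(s_i-1)_+$ and $(s_i-v_{\ell-1})_+$. The next layer reads the linear combinations

$$t_\ell=\frac{(s_0)_+}{B}-\sum_{i\ge1}\big[(s_i)_+-(s_i-1)_+\big],\qquad v_\ell=\sum_{i\ge0}(\beta_i-\beta_{i-1})\big[(s_i)_+-(s_i-v_{\ell-1})_+\big].$$

The $\beta_i$ increase to $1$, so $0\le v_\ell\le v_{\ell-1}\le1$ for every input.

Suppose $Mt_{\ell-1}=a+t'$ with $a\in\{0,\dots,M-1\}$ and $1/B\le t'<1$. Then $s_i\ge1$ for $i\le a$ and $s_i<0$ for $i>a$. Hence $t_\ell=t'$ and $v_\ell=\beta_av_{\ell-1}$.

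This applies in every layer unless the fractional part of some $M^\ell t$, $1\le\ell\le L$, is below $1/B$. The exceptional set has measure at most $L/B\le\delta$. Outside it, the successive values of $a$ are the base-$M$ digits of $t$, and multiplying the factors $\beta_a$ gives the formula for $v=v_L$. ∎

*Proof of Theorem 1.* For the upper bound, combine Lemmas 1 and 2 with $J=\{1,\dots,d\}$, and use $\sum_{i\le k}\binom mi\le(em/k)^k$.

For the lower bound, take $M=\lfloor m/(3k)\rfloor\ge m/(6k)$. Let $f_j(x)=v(x_j)$ for $j\le k$ and $f_j=0$ otherwise. This network is nonnegative, so it serves in both cases. The event $A$ that $X_1,\dots,X_k$ avoid the exceptional set has probability at least $1-Kk\delta$. On $A$, the vector $E$ determines $\lfloor M^LX_j\rfloor$ for all $j\le k$. Hence every value of $E$ has probability at most $KM^{-kL}/\Pr(A)$ given $A$, and

$$H(E)\ge\Pr(A)\log\frac{\Pr(A)M^{kL}}{K}.$$

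Let $\delta\to0$ and apply Lemma 1. ∎

## Appendix B. Proof of Theorem 2

By Lemma 1, $I(X;Z|Y)$ differs from $H(E)$ by at most $C_\sigma d+\log c$, so we work with $H(E)$. All estimates below are uniform in $L\ge2$. In particular, $\Delta/(L\log m)\to0$ uniformly in $L$.

### B.1 Necessity

Let $(\nu,r)$ be achievable. Then $r\ge0$, and $\nu\ge\nu_0$ because networks are encoders. Fix $\varepsilon>0$ and consider any $f\in\mathcal F_{m,L}$ with $\mathrm{NC}(f)\le\bar\nu:=\nu+\varepsilon$. For $0<\tau<1$, define

$$u_j(x)=\begin{cases}f_j(x)&\text{if }|f_j(x)|\in\bigcup_y\big[\tau\sqrt{Q_y},\ \sqrt{Q_y}/\tau\big],\\0&\text{otherwise.}\end{cases}$$

Mark the moments of $u$ with primes. Clearly $Q'_y\le Q_y$. If $Q_y>0$, then

$$|f_j-u_j|\le\tau\sqrt{Q_y}+\tau f_j^2/\sqrt{Q_y}.$$

With $\kappa=2\tau\sqrt d$, it follows that $\|\mu'_y-\mu_y\|\le\kappa\sqrt{Q_y}$. This also holds when $Q_y=0$. Both means have norm at most $\sqrt{Q_y}$, so

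$$V'_y\le V_y+2\kappa Q_y\le(1+2\kappa/\sigma^2)V_y .$$

For $i\ne j$ we have $\sigma^2Q_i\le V_i\le c^2\bar\nu\|\mu_i-\mu_j\|^2$, and therefore

$$\|\mu'_i-\mu'_j\|\ge\big(1-2\kappa c\sqrt{\bar\nu}/\sigma\big)\|\mu_i-\mu_j\| .$$

We can thus fix $\tau$, independently of $f$, $m$ and $L$, so that $\mathrm{NC}(u)\le\nu+2\varepsilon$.

Let $J=\{j:u_j(X)=0\}$. For $j\notin J$, the exponent $E_j$ has at most $c(2\log_2(1/\tau)+2)$ possible values. Hence $H(J)+H(E_{J^c}|J)$ is bounded independently of $m$ and $L$. Lemma 2 now gives

$$H(E)\le R(u)\,L\log(m+1)+Cd\Delta+O(1).$$

Along the achieving sequence, this yields $r\le\sup\{R(u):\mathrm{NC}(u)\le\nu+2\varepsilon\}$. Letting $\varepsilon\downarrow0$ proves $r\le\rho(\nu)$.

### B.2 Sufficiency

Fix $\nu\ge\nu_0$ and $\varepsilon>0$. Choose an encoder $u$ with $\mathrm{NC}(u)\le\nu+\varepsilon$ and $R(u)\ge\rho(\nu)-\varepsilon$. Each step below preserves nonnegativity, so the argument covers both cases.

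*Step 1: adjusting NC.* If $\mathrm{NC}(u)<\nu$, multiply $u$ by the indicator that the fractional part of $Tx_1$ is at most $q\in(0,1]$. This does not decrease $R$. As $T\to\infty$, the indicator converges weak-$*$ to the constant $q$. The moments therefore tend to $q\mu_y$ and $qQ_y$, and NC tends to

$$\frac1{c(c-1)}\sum_{i<j}\frac{(1+\sigma^2)(Q_i+Q_j)/q-\|\mu_i\|^2-\|\mu_j\|^2}{\|\mu_i-\mu_j\|^2}.$$

This expression is continuous in $q$, equals $\mathrm{NC}(u)$ at $q=1$, and diverges as $q\to0$. So we may assume that $|\mathrm{NC}(u)-\nu|\le\varepsilon$.

*Step 2: approximating with exact zeros.* Round each coordinate of $u$ toward zero on a fine grid and clip it at a large level. The result takes finitely many values, is arbitrarily close to $u$ in $L^2$, and loses no zeros. Outside a set of arbitrarily small measure, it agrees with a function that takes values in the same finite set and is constant on the cells of a cubic grid.

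For a cell $\prod_i[\alpha_i,\alpha'_i]$ and small $\eta>0$, the function

$$\Big(1-\frac1\eta\sum_i\big[(\alpha_i+\eta-x_i)_++(x_i-\alpha'_i+\eta)_+\big]\Big)_+$$

takes values in $[0,1]$, vanishes outside the open cell, and equals $1$ on the cell shrunk by $\eta$. Multiply these functions by the cell values and add them. The sum is a network $\psi$ with two hidden layers. It is bounded independently of the cubic grid and of $\eta$, and it equals the rounded encoder with arbitrarily high probability. We can therefore arrange that

$$|\mathrm{NC}(\psi)-\nu|\le2\varepsilon,\qquad R(\psi)\ge\rho(\nu)-2\varepsilon .$$

The identity $t=t_+-(-t)_+$ carries $\psi$ through further layers. So $\psi$ can be realized at every depth $L\ge2$ with one fixed width $m_0$.

*Step 3: filling the zeros.* Define the linear forms
$$\theta_j(x)=\frac{\sum_{i=1}^nj^{\,i-1}x_i}{\sum_{i=1}^nj^{\,i-1}}\in[0,1],\qquad 1\le j\le d.$$
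By the Vandermonde determinant, any collection of at most $n$ of them is linearly independent. Their values at $X$ then have a joint density bounded by some $K'\ge1$ that depends only on $K$, $n$ and $d$.

For large $m$, take $v$ from Lemma 3 with $M=\lfloor(m-m_0)/(3d)\rfloor$, and set

$$f_j(x)=\psi_j(x)+2^{-s}\,v(\theta_j(x)).$$

Then $f\in\mathcal F_{m,L}$. Since $0\le v\le1$, a large integer $s$, independent of $m$ and $L$, gives $|\mathrm{NC}(f)-\nu|\le3\varepsilon$.

Choose $\delta$ so that the event $A$ that all $\theta_j(X)$ avoid the exceptional set has probability at least $1-\varepsilon/d$. For $S\subseteq\{1,\dots,d\}$, let $A_S$ be the part of $A$ on which the zero set of $\psi(X)$ is $S$, and let $k_S=\min(n,|S|)$. On $A_S$, the vector $E$ determines $\lfloor M^L\theta_j(X)\rfloor$ for every $j\in S$. Using $k_S$ of these indices, we get $\Pr(E=z,\,A_S)\le K'M^{-Lk_S}$ for every $z$. Conditioning on the partition formed by the sets $A_S$ and $A^c$ gives

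$$H(E)\ge\sum_S\Pr(A_S)\log\frac{\Pr(A_S)M^{Lk_S}}{K'}\ge(R(\psi)-\varepsilon)L\log M-\log K'-\log(2^d+1).$$

Since $\log M/\log m\to1$, the rate is at least $\rho(\nu)-4\varepsilon$ for all large $m$. Letting $\varepsilon\to0$ slowly with $m$, we obtain networks with $\mathrm{NC}\to\nu$ whose rates have lower limit at least $\rho(\nu)$. By the estimate in B.1, the rates converge to $\rho(\nu)$.

*Step 4: lower rates.* For $0\le\alpha\le1$, choose widths $m'\le m$ with $m'\to\infty$ and $\log m'/\log m\to\alpha$. The construction at width $m'$ and depth $L(m)$ lies in $\mathcal F_{m,L}$ and achieves $(\nu,\alpha\rho(\nu))$. ∎

## Appendix C. Proof of Theorem 3

Put $\nu_*=\sigma^2(c-1)/(2c)$ and $\gamma_0=-1/(c-1)$.

*Lower bound on NC.* For an encoder with distinct class means, define

$$\gamma_{ij}=\frac{2\langle\mu_i,\mu_j\rangle}{\|\mu_i\|^2+\|\mu_j\|^2}\in[-1,1)\quad(i\ne j),\qquad W_i=Q_i-\|\mu_i\|^2\ge0 .$$

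Since $V_i=\sigma^2\|\mu_i\|^2+(1+\sigma^2)W_i$,

$$c(c-1)\,\mathrm{NC}=\sum_{i<j}\frac{\sigma^2}{1-\gamma_{ij}}+(1+\sigma^2)\sum_{i<j}\frac{W_i+W_j}{\|\mu_i-\mu_j\|^2}.$$

Expanding the square and integrating gives

$$0\le2\int_0^\infty\Big\|\sum_ie^{-t\|\mu_i\|^2}\mu_i\Big\|^2dt\le c+2\sum_{i<j}\gamma_{ij}.$$

Thus $\sum_{i<j}(\gamma_{ij}-\gamma_0)\ge0$. Now sum the identity

$$\frac1{1-\gamma}=\frac1{1-\gamma_0}+\frac{\gamma-\gamma_0}{(1-\gamma_0)^2}+\frac{(\gamma-\gamma_0)^2}{(1-\gamma_0)^2(1-\gamma)}$$

over all pairs. The last denominator is at most $8$, so

$$c(c-1)(\mathrm{NC}-\nu_*)\ge\frac{\sigma^2}8\sum_{i<j}(\gamma_{ij}-\gamma_0)^2+\sum_{i<j}\frac{W_i+W_j}{\|\mu_i-\mu_j\|^2}.\tag{5}$$

In particular, $\mathrm{NC}\ge\nu_*$. Equality forces every $W_i$ to vanish. The encoder is then almost surely a function of $Y$, and $I(X;Z|Y)=0$.

*Upper bound on sparsity.* Take any sequence of encoders $u$ with $\mathrm{NC}(u)\to\nu_*$ along which $R(u)$ converges. Rescale each so that $\max_i\|\mu_i\|=1$, which changes neither NC nor $R$. Pass to a subsequence on which $\mu_i\to\bar\mu_i$ for all $i$. By (5), $\gamma_{ij}\to\gamma_0<0$ and $W_i\to0$.

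If $\|\mu_i\|=1$, then $|\gamma_{ij}|\le2\|\mu_j\|$. Hence no $\bar\mu_j$ vanishes, and $\langle\bar\mu_i,\bar\mu_j\rangle<0$ for all $i\ne j$.

Let $s_i$ be the number of nonzero coordinates of $\bar\mu_i$. The vectors in $\{\pm1\}^d$ that match the signs of $\bar\mu_i$ on its support form a subcube of size $2^{d-s_i}$. Two vectors with a negative inner product have opposite signs somewhere, so these subcubes are disjoint. Thus $\sum_i2^{-s_i}\le1$. Integer lengths satisfying this inequality are the lengths of a binary prefix code [14,8], so $\sum_ip_is_i\ge\mathrm{Huf}(Y)$.

Given $Y=i$, the output $u(X)$ converges to $\bar\mu_i$ in $L^2$. It therefore has at least $s_i$ nonzero coordinates with probability tending to one. Consequently

$$\lim R(u)\le d-\sum_ip_is_i\le d-\mathrm{Huf}(Y).$$

*Attainment.* A Huffman tree is a full binary tree with the $c$ classes as leaves and $c-1$ internal nodes. To an internal node with left leaves $A$ and right leaves $B$, assign the unit vector in $\mathbb R^c$ proportional to $1_A/|A|-1_B/|B|$. Each such vector sums to zero. For two different nodes, either the supports are disjoint or one vector is constant on the support of the other. So these vectors form an orthonormal basis of $\mathbf 1^\perp$.

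Use them as the rows of a matrix, append $d-c+1$ zero rows, and let $\mu_i$ be the $i$th column. The columns have Gram matrix $I-\frac1c\mathbf 1\mathbf 1^\top$, so all $\gamma_{ij}$ equal $\gamma_0$. The support size of $\mu_i$ is the depth of leaf $i$. The encoder $u(X)=\mu_Y$ thus has $\mathrm{NC}(u)=\nu_*$ and $R(u)=d-\mathrm{Huf}(Y)$. ∎

## Appendix D. Proof of Theorem 4

Write $a(q)=(1+\sigma^2)/q-1$, which is decreasing on $(0,1]$. Let $u\ge0$ have distinct class means, and put $\pi_y=\Pr(u(X)\ne0\mid Y=y)$. At most one $\pi_y$ vanishes.

Cauchy–Schwarz gives $\|\mu_y\|^2\le\pi_yQ_y$. Hence $V_y\ge a(q)\|\mu_y\|^2$ for every $q\in(0,1]$ with $q\ge\pi_y$. Since $\langle\mu_i,\mu_j\rangle\ge0$,

$$V_i+V_j\ge a(\max(\pi_i,\pi_j))\,\big(\|\mu_i\|^2+\|\mu_j\|^2\big)\ge a(\max(\pi_i,\pi_j))\,\|\mu_i-\mu_j\|^2 .$$

Sort the probabilities as $\pi_{(1)}\ge\dots\ge\pi_{(c)}$. Summing over pairs gives

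$$\mathrm{NC}(u)\ge\frac{1+\sigma^2}{c(c-1)}\sum_{i<c}\frac{c-i}{\pi_{(i)}}-\frac12\ge\frac{\sigma^2}2.\tag{6}$$

Since the $p_i$ are increasing, the rearrangement inequality gives

$$R(u)\le d-\sum_yp_y\pi_y\le d-\sum_{i<c}p_i\pi_{(i)} .$$

As $\lambda$ increases from $0$, the left side of (1) decreases continuously from $\infty$ to $(1+\sigma^2)/2$ and attains that value. So a suitable $\lambda$ exists for every $\nu\ge\sigma^2/2$. The number $q_i$ minimizes $p_iq+\lambda^2(c-i)/q$ over $q\in(0,1]$. Compare it with $q=\pi_{(i)}$ and sum over $i<c$. If $\mathrm{NC}(u)\le\nu+\varepsilon$, then (1) and (6) yield

$$\sum_{i<c}p_i\pi_{(i)}\ge\sum_{i<c}p_iq_i-\frac{\lambda^2c(c-1)}{1+\sigma^2}\,\varepsilon .$$

Letting $\varepsilon\downarrow0$ proves the upper bound on $\rho(\nu)$.

For attainment, choose a subset of each class $i<c$ with conditional probability $q_i$, which is possible because $X$ has a density. Let $u=(t^i,0,\dots,0)$ on that subset, and let $u=0$ everywhere else. Then $R(u)=d-\sum_{i<c}p_iq_i$. As $t\downarrow0$, the term of NC for a pair $i<j$ tends to $a(q_i)$, so $\mathrm{NC}(u)\to\nu$ by (1). This proves the formula for $\rho$, and the case $\nu=\sigma^2/2$ shows that $\nu_0=\sigma^2/2$. ∎
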